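\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LA}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Holonomy of the Free Brownian Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We develop a free Brownian bridge of length $T$ into the unitary group and determine the law of the resulting process at each time $0<t\le T$. This law has a unimodal density and is not $\boxtimes$-infinitely divisible. The spectrum of the terminal value, the holonomy, is the whole circle if and only if $T\ge T_c$, where $T_c\approx 10.76$ solves an explicit equation. We also show that for $T\le 4$ the L\'evy area of the bridge and the argument of the free unitary Brownian motion at time $T$ have laws whose free convolution is semicircular.
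\end{abstract}

\section{Introduction}

The subject of this paper is the unitary operator obtained by rolling along a free Brownian bridge.

\textsc{L\'evy} \cite{Levy} found the law of the area enclosed by a planar Brownian loop. For a free Brownian bridge $\beta$ on $[0,T]$ the corresponding object is $\LA_T=\frac i2\int_0^T[\beta,\dd\beta]$. \textsc{Ortmann} \cite{Ortmann} showed that it is freely infinitely divisible and that, after rescaling from $T=2\pi$, its R-transform is
\begin{equation}\label{Eq:RArea}
 R_{\LA_T}(z)=\frac1z-\frac T2\cot\frac{Tz}{2}.
\end{equation}
The area of a loop is the leading term of its holonomy, so it is natural to ask for the law of the holonomy itself. We therefore consider the ordered product
\begin{equation}\label{Eq:DefU}
 U_T(t)=\lim_{n\to\infty}\prod_{k=1}^n\exp\Big(i\big[\beta(\tfrac{kt}{n})-\beta(\tfrac{(k-1)t}{n})\big]\Big),\qquad 0<t\le T,
\end{equation}
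and call $U_T(T)$ the \emph{holonomy} of the bridge. The product in \eqref{Eq:DefU} is the sum of all components of the signature of a polygonal approximation to $i\beta$, with tensor products replaced by operator products. The L\'evy area comes from the second component alone.

If $\beta$ is replaced by a free Brownian motion, the limit is the free unitary Brownian motion $u(t)$ of \textsc{Biane} \cite{BianeFields,BianeJFA}. Its spectrum first covers the circle at $t=4$, a transition found by \textsc{Durhuus--Olesen} \cite{DO}. Pinning the endpoint of the \emph{unitary} path leads to the Douglas--Kazakov transition at length $\pi^2$, see \textsc{L\'evy--Ma\"ida} \cite{LM}. In \eqref{Eq:DefU} it is the \emph{driving} path that is pinned, and we know of no earlier work on the law in this case. The factors are no longer free. Nevertheless we show that
\begin{equation}\label{Eq:IntroMoments}
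 \phi\big(U_T(t)^n\big)=\phi\Big(\big(e^{t\xi/\sqrt T}\,u(t)\big)^n\Big),\qquad n\ge0,
\end{equation}
where $\xi$ is a standard semicircular free from $u(t)$. This gives the S-transform, from which we deduce that the law of $U_T(t)$ is never $\boxtimes$-infinitely divisible.

\textsc{Zhong} \cite{Zhong}, extending \cite{BianeJFA}, described the product of $u(t)$ with a free unitary by means of a curve on which an explicit analytic function is real. The first factor in \eqref{Eq:IntroMoments} is positive rather than unitary, so those results do not apply, and the curve can pass to a second sheet of the function. We control it on both sheets by the minimum principle. It follows that $U_T(t)$ has a unimodal density, given by an implicit equation. The spectrum of the holonomy is the whole circle exactly when $T\ge T_c$, where
\begin{equation}\label{Eq:Tc}
 \int_0^{\sqrt{T_c}}\frac{\sqrt{T_c-s^2}}{\cosh^2s}\,\dd s=\pi .
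\end{equation}
Numerically $T_c\approx10.76$. Although the bridge returns to the origin, the gap in the spectrum of $U_T(t)$ never reopens once it has closed.

In the last section we return to the L\'evy area. We check that it is the leading term of the holonomy as $T\to0$. We then show that for $T\le4$ the free convolution of the laws of $\LA_T$ and $\arg u(T)$ is the semicircle law of variance $T$, and that for $T>4$ no compactly supported law can take the place of the second one. That the semicircle law has non-semicircular free summands is due to \textsc{Bercovici--Voiculescu} \cite{BV95}; see \textsc{Hotta--M{\l}otkowski--Sakuma--Ueda} \cite{HMSU} for further examples. Our formula for the R-transform of $\arg u(T)$ is the unitary counterpart of a result of \textsc{Auer--Voit} \cite{AV}, who identified the logarithm of the free positive multiplicative Brownian motion as the free convolution of a semicircle law and a uniform law.

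\section{Free Probability Theory}

We fix notation and state the results that will be quoted. A general reference is \cite{NS}.

\subsection{Distributions and Transforms}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\phi$, large enough to contain the free families used below. By faithfulness the spectrum of a normal element is the support of its law. We write $\sigma_v$ for the centred semicircle law of \emph{variance} $v$. A compactly supported law $\nu$ on $\R$ has Cauchy transform $G_\nu(z)=\int(z-x)^{-1}\nu(\dd x)$, whose inverse near infinity is $R_\nu(z)+1/z$. The R-transform is additive under free convolution $\boxplus$.

For $x\in\A$ with $\phi(x)\neq0$ let $\psi_x(z)=\sum_{n\ge1}\phi(x^n)z^n$, and let $\chi_x$ be its inverse near $0$. The \emph{S-transform} is $S_x(z)=\frac{1+z}{z}\chi_x(z)$. If $x,x'$ are free and have non-zero expectations then $S_{xx'}=S_xS_{x'}$. This theorem of Voiculescu is algebraic and needs no positivity or unitarity \cite[Lecture 18]{NS}. We also put
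\[
 C_x(z)=-i\Big(\frac12+\psi_x(e^{iz})\Big).
\]
The law $\mu$ of a unitary $x$ is regarded as a measure in the angle $\theta\in\R/2\pi\Z$. If it is symmetric then
\begin{equation}\label{Eq:Cot}
 C_x(z)=\frac12\int\cot\frac{z-\theta}{2}\,\mu(\dd\theta),\qquad z\in\C^+,
\end{equation}
and $-\frac1\pi\Im C_x$ is the Poisson integral of $\mu$. Hence $\mu$ has density $-\frac1\pi\Im C_x$ on every interval across which $C_x$ continues analytically. At an atom of $\mu$ the non-tangential limit of $C_x$ is infinite.

The law of a product of free unitaries is the convolution $\boxtimes$ of their laws. A law on the circle is \emph{$\boxtimes$-infinitely divisible} if it has convolution roots of all orders. We need one consequence of the L\'evy--Khintchine formula for such laws.

\begin{thm}[\textsc{Bercovici--Voiculescu} \cite{BV92}]\label{Thm:BV}
If a unitary $x$ has a $\boxtimes$-infinitely divisible law and $\phi(x)\ne0$, then $S_x$ continues analytically to the half-plane $\Re z>-\frac12$.
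\end{thm}

\subsection{Free Brownian Motion and Bridge}

A free Brownian motion $X$ is a centred semicircular process with covariance $s\wedge s'$. We realise the bridge as
\[
 \beta(s)=X(s)-\frac sTX(T),\qquad 0\le s\le T.
\]
The joint distribution of a centred semicircular process depends only on its covariance. For adapted, piecewise norm-continuous processes $A,B$ the inequality of \textsc{Biane--Speicher} \cite[Section 3.2]{BS} states that
\begin{equation}\label{Eq:BG}
 \Big\|\int A(s)\,\dd X(s)\,B(s)\Big\|\le2\sqrt2\Big(\int\|A(s)\|^2\|B(s)\|^2\,\dd s\Big)^{1/2}.
\end{equation}
The \emph{free unitary Brownian motion} is the solution of $\dd u=iu\,\dd X-\frac12u\,\dd s$ with $u(0)=1$.

\begin{thm}[\textsc{Biane} \cite{BianeFields,BianeJFA}]\label{Thm:Biane}
For $t>0$ the operator $u(t)$ is unitary, its law is symmetric and absolutely continuous, and $S_{u(t)}(z)=e^{t(z+1/2)}$. If $t<4$ then $-1$ is not in its spectrum.
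\end{thm}

\subsection{Developments}

\begin{defn}
The \emph{development} of a path $Y\colon[0,t]\to\A$ is the norm limit, if it exists, of
\[
 P_n(Y)=\prod_{k=1}^n e^{i[Y(s_k)-Y(s_{k-1})]},\qquad s_k=kh,\quad h=t/n,
\]
where the factors are ordered from left to right.
\end{defn}

The next lemma is of Wong--Zakai type; compare \cite{CDM,DS}. We include a proof because we need a drift that is neither adapted nor self-adjoint.

\begin{lem}\label{Lem:Dev}
For every $\alpha\in\A$ the path $Y(s)=X(s)+s\alpha$ has development $W(\alpha)=V(t)u(t)$, where
\begin{equation}\label{Eq:ODE}
 V'(s)=iV(s)\,u(s)\alpha u(s)^*,\qquad V(0)=1.
\end{equation}
The map $W\colon\A\to\A$ is entire. If $\alpha$ is self-adjoint and free from $X$, then $W(\alpha)$ has the same law as $e^{it\alpha}u(t)$.
\end{lem}

\begin{proof}
All estimates are in operator norm and uniform in $k$. Put $X_k(s)=X(s)-X(s_{k-1})$, $\Delta_k=X_k(s_k)$ and $u_k=u(s_{k-1})^*u(s_k)$. Iterating the equation for $u$ and using \eqref{Eq:BG} gives
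\[
 u_k=1+i\Delta_k-\int_{s_{k-1}}^{s_k}X_k\,\dd X-\frac h2+O(h^{3/2}).
\]
By the free It\^o formula \cite{BS}, $\Delta_k^2=\int X_k\,\dd X+\int\dd X\,X_k+h$. Therefore
\begin{equation}\label{Eq:OneStep}
 e^{i\Delta_k}-u_k=A_k+O(h^{3/2}),\qquad A_k=\frac12\int_{s_{k-1}}^{s_k}[X_k,\dd X]=O(h).
\end{equation}
Let $\Pi_m=e^{i\Delta_1}\cdots e^{i\Delta_m}$. Telescoping,
\begin{align*}
 \Pi_mu(s_m)^*-1&=\sum_{k\le m}\Pi_{k-1}\big(e^{i\Delta_k}u_k^*-1\big)u(s_{k-1})^*\\
 &=\sum_{k\le m}\Pi_{k-1}A_ku(s_{k-1})^*+O(h^{1/2}).
\end{align*}
The last sum is a difference of two stochastic integrals whose integrands are adapted and of size $O(h^{1/2})$. So \eqref{Eq:BG} gives $\max_m\|\Pi_m-u(s_m)\|=O(h^{1/2})$.

Next, $e^{i(\Delta_k+h\alpha)}$ and $e^{ih\alpha}e^{i\Delta_k}$ differ by $O(h^{3/2})$, and both have norm at most $e^{h\|\alpha\|}$. Up to an error $O(h^{1/2})$ the product $P_n(Y)$ thus equals
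\begin{equation}\label{Eq:Split}
 \prod_{k=1}^n\big(e^{ih\alpha}e^{i\Delta_k}\big)=\Big(\prod_{k=1}^n\exp\big(ih\,\Pi_{k-1}\alpha\Pi_{k-1}^*\big)\Big)\Pi_n.
\end{equation}
The bracket on the right is an Euler scheme for \eqref{Eq:ODE} with uniformly convergent coefficients. Hence $P_n(Y)\to V(t)u(t)$. The $m$th term of the Picard series for $V(t)$ is a homogeneous polynomial of degree $m$ in $\alpha$, of norm at most $(t\|\alpha\|)^m/m!$, so $W$ is entire.

Now let $\alpha$ be self-adjoint and free from $X$, and put $c=e^{ih\alpha}$ and $\Delta_k'=c^{k-n}\Delta_kc^{n-k}$. Then \eqref{Eq:Split} equals $c^n\prod_ke^{i\Delta_k'}$. The variables $c,\Delta_1',\dots,\Delta_n'$ are again free. Indeed, an alternating centred word in them is a product of centred functions of the $\Delta_k$ and of functions of $c$, and a function of $c$ is centred whenever its two neighbours have the same index $k$. Splitting every other function of $c$ into a scalar and a centred part shows that the word has expectation zero. So \eqref{Eq:Split} has the law of $e^{it\alpha}\Pi_n$, and we let $n\to\infty$.
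\end{proof}

In particular the limit \eqref{Eq:DefU} exists. It is the unitary $U_T(t)=W(-X(T)/T)$.

\section{Holonomy of the Free Brownian Bridge}

In this section we fix $0<t\le T$ and write $U=U_T(t)$. We compute the S-transform of $U$, use it to decide infinite divisibility, and then describe the density and the support of the law $\mu$ of $U$. Throughout,
\[
 v=\frac{t^2}{T}\le t,\qquad \rho=2\sqrt v .
\]

\subsection{The S-transform}

It costs nothing here to let the bridge end at an arbitrary free point. The proof uses the familiar Gaussian device of removing a component by adding an imaginary one.

\begin{thm}\label{Thm:Moments}
Let $\gamma$ be self-adjoint and $\xi$ a standard semicircular, with $\gamma$, $\xi$ and $X$ free. Let $U^\gamma$ be the development over $[0,t]$ of the path $\beta(s)+s\gamma/T$. Then
\[
 \phi\big((U^\gamma)^n\big)=\phi\Big(\big(e^{it\gamma/T+t\xi/\sqrt T}\,u(t)\big)^n\Big),\qquad n\ge0.
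\]
In particular
\begin{equation}\label{Eq:S}
 S_U(z)=e^{t(z+1/2)}\,S_{\exp(\sqrt v\xi)}(z).
\end{equation}
\end{thm}

\begin{proof}
For real $\tau$ consider the two processes on $[0,T]$
\[
 X(s)+(\cosh\tau-1)\frac sTX(T)\qquad\text{and}\qquad X(s)+\frac{s\sinh\tau}{\sqrt T}\,\xi .
\]
Both are centred semicircular, are free from $\gamma$, and have covariance $s\wedge s'+\frac{ss'}{T}\sinh^2\tau$. After adding $s\gamma/T$ they still have the same joint distribution, so their developments have the same moments. By Lemma~\ref{Lem:Dev},
\[
 \phi\bigg(W\Big(\frac{\gamma+(\cosh\tau-1)X(T)}{T}\Big)^n\bigg)
 =\phi\bigg(\Big(\exp\Big(\frac{it\gamma}{T}+\frac{it\sinh\tau}{\sqrt T}\,\xi\Big)u(t)\Big)^n\bigg).
\]
Both sides are entire in $\tau$, so they agree at $\tau=-i\pi/2$. There $\cosh\tau=0$ and $\sinh\tau=-i$, which gives the first claim. For the second take $\gamma=0$ and use Theorem~\ref{Thm:Biane}.
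\end{proof}

For example, $\phi(U)=e^{-t/2}\sum_{n\ge0}v^n/(n!(n+1)!)>0$. All moments of $U$ are real, so $\mu$ is symmetric. Define
\[
 \Phi(w)=C_{\exp(\sqrt v\xi)}(w)=\frac12\int\cot\frac{w-ix}{2}\,\sigma_v(\dd x),\qquad \omega(z)=z-tC_U(z).
\]
Since $U$ is unitary, $\omega$ is analytic on all of $\C^+$. Evaluating \eqref{Eq:S} at $z=i\Phi(w)-\frac12$ gives $\chi_U(z)=e^{i(w+t\Phi(w))}$. Thus $C_U(w+t\Phi(w))=\Phi(w)$, that is,
\begin{equation}\label{Eq:Inverse}
 \omega\big(w+t\Phi(w)\big)=w\qquad\text{for $\Im w$ large.}
\end{equation}

The partial fraction expansion of the cotangent gives
\begin{equation}\label{Eq:Images}
 \Phi(w)=\lim_{N\to\infty}\sum_{|j|\le N}g(w+2\pi j),\qquad g(w)=\int\frac{\sigma_v(\dd x)}{w-ix}.
\end{equation}
The function $g$ is analytic off the segment $[-i\rho,i\rho]$ and satisfies $g(-\overline w)=-\overline{g(w)}$. It is a root of $vy^2+wy=1$, and the other root is $-g(w)-w/v$. For \emph{either} root $y$ we have $w=1/y-vy$, and therefore
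\begin{equation}\label{Eq:ImRoot}
 \Im y=-\frac{|y|^2}{1+v|y|^2}\,\Im w .
\end{equation}
We also record that for real $b$
\begin{equation}\label{Eq:Tanh}
 \Phi(\pi+ib)=-\frac i2\int\tanh\frac{b-x}{2}\,\sigma_v(\dd x).
\end{equation}

\subsection{Free Infinite Divisibility}

The law of $u(t)$ is $\boxtimes$-infinitely divisible and that of $\LA_T$ is $\boxplus$-infinitely divisible. The development of the bridge behaves differently.

\begin{prop}
For all $0<t\le T$ the law of $U_T(t)$ is not $\boxtimes$-infinitely divisible.
\end{prop}

\begin{proof}
Suppose that it is. By Theorem~\ref{Thm:BV} and \eqref{Eq:S}, the function $\chi=\chi_{\exp(\sqrt v\xi)}$ continues analytically to $\Re z>-\frac12$. It satisfies $\chi(0)=0$ and, for $\Im w$ large,
\begin{equation}\label{Eq:Chi}
 \chi\big(i\Phi(w)-\tfrac12\big)=e^{iw}.
\end{equation}
Continue $\Phi$ along a path in $\{-2\pi<\Re w<4\pi,\ \Im w>0\}$ that goes once around each of the branch points $i\rho$ and $2\pi+i\rho$ and ends on the line $\Re w=\pi$. By \eqref{Eq:ImRoot} every term of \eqref{Eq:Images} has negative imaginary part along the way. So $i\Phi-\frac12$ stays in the domain of $\chi$, and \eqref{Eq:Chi} persists.

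At the end of the path, $g(w)$ and $g(w-2\pi)$ have been replaced by the other roots of their equations. The new branch $\widetilde\Phi$ is analytic near the half-line $\pi+i(0,\infty)$, and
\[
 i\widetilde\Phi(\pi+ib)=i\Phi(\pi+ib)+4\Im g(\pi+ib)+\frac{2b}{v}.
\]
By \eqref{Eq:Tanh} the right-hand side is real. It is continuous, vanishes at $b=0$ and tends to infinity with $b$. So it equals $\frac12$ for some $b>0$, and then \eqref{Eq:Chi} reads $0=-e^{-b}$, a contradiction.
\end{proof}

\subsection{The Density}

We continue $w+t\Phi(w)$ from the right half-plane \emph{through} the segment $[-i\rho,i\rho]$. The function $E=\Phi-g$ is analytic on $|\Re w|<2\pi$, odd, and real on the real axis. Let $r(w)=\sqrt{w^2+4v}$ be the principal root, so that $g=(\pm r-w)/2v$ for $\pm\Re w>0$. Define
\begin{equation}\label{Eq:DefH}
 H(w)=w+t\Big(\frac{r(w)-w}{2v}+E(w)\Big).
\end{equation}
This function is analytic on the strip $|\Re w|<2\pi$ minus the slits $\pm i[\rho,\infty)$. We have
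\begin{equation}\label{Eq:Sheets}
 H=\begin{cases} w+t\Phi&\text{if }\Re w>0,\\[2pt]
 w+t\Phi+\frac tv\,r=\big(1-\frac tv\big)w+t(\Phi-2g)&\text{if }\Re w<0.\end{cases}
\end{equation}
We study $H$ on the slit half-strip
\[
 D=\{a+ib\colon |a|<\pi,\ b>0\}\setminus i[\rho,\infty),
\]
and we put
\begin{equation}\label{Eq:Kappa}
 \kappa=\kappa(t,T)=\frac t4\int\frac{\sigma_v(\dd x)}{\cosh^2(x/2)}
 =\frac{\sqrt T}{\pi}\int_0^{t/\sqrt T}\frac{\sqrt{1-Ts^2/t^2}}{\cosh^2s}\,\dd s .
\end{equation}

\begin{lem}\label{Lem:H}
The function $H$ has the following properties.
\begin{enumerate}[(i)]
\item $\Im H'>0$ on $D$, and $H''>0$ on $(-\pi,\pi)$.
\item $\Im H(-\pi+ib)<0$ for $b>0$, and $H'(-\pi)<0$.
\item $\Re H(\pi+ib)=\pi$. The function $b^{-1}\Im H(\pi+ib)$ has positive derivative on $(0,\infty)$ and increases from $H'(\pi)=1-\kappa$ to $1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have
\[
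 \Im H'=\frac{t}{2v}\Im\frac wr+t\Im E'.
\]
Each $w\in\C^+\setminus i[\rho,\infty)$ can be written as $\rho\sinh\zeta$ with $0<\Im\zeta<\pi/2$, and then $w/r=\tanh\zeta$ has positive imaginary part. The function $E'$ is real on both axes and tends to $0$ as $w\to\infty$ in $D$. Hence $\liminf\Im H'\ge0$ at infinity, on $[-\pi,\pi]$, and on the slit including its tip. On $\Re w=\pm\pi$ the function $\Phi'$ is real, by \eqref{Eq:Tanh} and periodicity. So \eqref{Eq:Sheets} gives $\Im H'=0$ on the right side of $D$ and $\Im H'=\frac tv\Im(w/r)>0$ on the left side. The minimum principle yields $\Im H'>0$ on $D$.

Near a point of $(-\pi,\pi)$ the analytic function $H'$ is real on the real axis and maps the upper side into $\C^+$. Its derivative at that point is therefore positive.

(ii) Put $p=|g|^2/(1+v|g|^2)$. If $w=-\pi+ib$ then $w+2\pi=-\overline w$, so $g(w)$ and $g(w+2\pi)$ have the same imaginary part. By \eqref{Eq:Images}, \eqref{Eq:ImRoot} and \eqref{Eq:Sheets},
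\[
 \frac{\Im H(w)}{b}=1-\frac tv-t\sum_{j\ne0,1}p(w+2\pi j).
\]
Since $v\le t$ this is negative, and so is its limit as $b\to0$.

(iii) The real part and the two limits follow from \eqref{Eq:Tanh}. As in (ii),
\[
 \frac{\Im H(\pi+ib)}{b}=1-t\sum_{j\in\Z}p(\pi+2\pi j+ib).
\]
For $a,b>0$ we have $g'/g=-1/r$ and $\Im r>0$ at $a+ib$, so $\partial_b\log|g(a+ib)|=\Im(1/r)<0$. Moreover $|g(-a+ib)|=|g(a+ib)|$. Every term of the sum thus has negative derivative in $b$.
\end{proof}

On the slit we use the coordinate $y=(r(w)-w)/2v$, for which $w=1/y-vy$. It opens the slit into the half-line $y=-iq$, $q>0$. The point $-iq$ lies at height
\[
 B(q)=\frac1q+vq,
\]
on the right bank if $q\le v^{-1/2}$ and on the left bank if $q\ge v^{-1/2}$. As a function of $y$, the expression $H=w+ty+tE(w)$ is analytic near this half-line.

\begin{lem}\label{Lem:Slit}
At $y=-iq$ we have $H=i\ell(q)$, where $\ell$ is real and $\ell'<0$. The function $\ell$ has exactly one zero $q_0\in(0,\infty)$.
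\end{lem}

\begin{proof}
We have $\ell(q)=B(q)-tq-t\,m(B(q))$, where
\[
 m(b)=iE(ib)=\int\Big(\frac12\coth\frac{b-x}{2}-\frac1{b-x}\Big)\sigma_v(\dd x).
\]
The function $m$ is increasing and tends to $\frac12$ at infinity. For $q\ge v^{-1/2}$ we have $0\le B'<v$, so $\ell'\le B'-t<0$. For $q<v^{-1/2}$ we have $B'<0$ and, by \eqref{Eq:Sheets},
\[
 \ell=B-\frac t2\int\coth\frac{B-x}{2}\,\sigma_v(\dd x).
\]
This has positive derivative with respect to $B$, so again $\ell'<0$. Finally $\ell(0+)=\infty$, while $\ell(q)=1/q-(t-v)q-t\,m(B(q))$ is negative for large $q$.
\end{proof}

Put $b_0=B(q_0)$. We define a point $w_*$ by means of Lemma~\ref{Lem:H}. If $\kappa\le1$ it is the unique zero of $H'$ in $(-\pi,\pi]$. If $\kappa>1$ it is the unique zero of $\Im H$ on $\pi+i(0,\infty)$. In both cases let
\[
 b_*=\Im w_*,\qquad\theta_*=H(w_*).
\]
Thus $\theta_*=\min_{[-\pi,\pi]}H$, which is smaller than $\pi$ if $\kappa<1$ and equal to $\pi$ otherwise.

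\begin{lem}\label{Lem:Curve}
The zero set of $\Im H$ in $D$ is an analytic arc $w(b)=a(b)+ib$, $b_*<b<b_0$, which tends to $w_*$ as $b\downarrow b_*$. The function $\theta(b)=H(w(b))$ has negative derivative and maps $(b_*,b_0)$ onto $(0,\theta_*)$. Moreover
\begin{equation}\label{Eq:Global}
 \omega(H(w))=w\qquad\text{on }\ \Omega=\{w\in D\colon\Im H(w)>0\}.
\end{equation}
\end{lem}

\begin{proof}
Fix $b>0$. By Lemma~\ref{Lem:H} the function $a\mapsto\Im H(a+ib)$ has positive derivative in $D$. It is negative at $a=-\pi$, and it is positive at $a=\pi$ exactly when $b>b_*$. If $b\ge\rho$, let $q_+\le v^{-1/2}\le q_-$ be the solutions of $B(q)=b$. At the slit the function jumps from $\ell(q_-)$ to $\ell(q_+)\ge\ell(q_-)$, so it is strictly increasing on the whole cross-section. The interval $[\ell(q_-),\ell(q_+)]$ contains $0$ if and only if $q_+\le q_0\le q_-$, that is, if and only if $b\ge b_0$.

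It follows that $b_*<b_0$, and that there is one zero in $D$ at height $b$ if $b_*<b<b_0$ and none otherwise. By the implicit function theorem $a(b)$ is analytic. Taking imaginary parts in $a'(b)+i=\theta'(b)/H'$ gives $\theta'(b)=-|H'|^2/\Im H'<0$.

The only zero of $\Im H$ on the closed cross-section at height $b_0$, both banks included, is $y=-iq_0$. Hence $\theta(b)\to0$ as $b\uparrow b_0$. If $b_*>0$, the only zero on the closed cross-section at height $b_*$ is $w_*$, so $w(b)\to w_*$ as $b\downarrow b_*$. If $b_*=0$ the same conclusion follows from
\begin{equation}\label{Eq:NearAxis}
 b^{-1}\Im H(a+ib)=H'(a)+O(b^2),
\end{equation}
which holds uniformly for $|a|\le\pi$.

For large $M$ the set $\{0<\Re w<\pi,\ \Im w>M\}$ lies in $\Omega$, and \eqref{Eq:Global} holds there by \eqref{Eq:Inverse}. It remains to join each point of $\Omega$ to this set within $\Omega$. Moving to the right, we stay in $\Omega$ until we reach either the half-line $\pi+i(b_*,\infty)$ or a point $y=-iq$ of the slit with $q<q_0$. Now $\Im H$ is positive near that half-line, and also near the segment $\{y=-iq\colon0<q<q_0\}$. In the first case we continue upwards alongside the half-line. In the second we continue alongside the segment towards $q=0$, which takes us around the tip and up the right bank.
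\end{proof}

We can now read off the law of $U$.

\begin{thm}\label{Thm:Density}
For $0<t\le T$ the law of $U_T(t)$ has an even continuous density $f$ on $[-\pi,\pi]$, with support $[-\theta_*,\theta_*]$. The density is positive and real-analytic on $(-\theta_*,\theta_*)$, and $f'<0$ on $(0,\theta_*)$. For $0<\theta<\theta_*$ it is given by
\[
 f(\theta)=\frac{\Im w_\theta}{\pi t},
\]
where $w_\theta$ is the unique solution in $D$ of $H(w)=\theta$.
\end{thm}

\begin{proof}
Let $w_0$ be a boundary point of $\Omega$ at which $H$ is real and is analytic with non-zero derivative, in one of the coordinates $w$ and $y$. By \eqref{Eq:Global} the local inverse of $H$ continues $\omega$ analytically across $H(w_0)$, with value $w_0$ at that point. So $\mu$ has the analytic density $\Im\omega/(\pi t)$ near $H(w_0)$. By Lemmas \ref{Lem:H}, \ref{Lem:Slit} and \ref{Lem:Curve} this applies to
\begin{itemize}
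\item the point $y=-iq_0$, where $H=0$;
\item the points $w(b)$, whose images fill $(0,\theta_*)$;
\item the point $w_*$ if $\kappa>1$, where $H=\pi$;
\item the real points of $(w_*,\pi]$ if $\kappa<1$, whose images fill $(\theta_*,\pi]$.
\end{itemize}
In the last case the density is zero. By symmetry this determines $\mu$, except for possible atoms at $\pm\theta_*$ when $\kappa\le1$.

If $\kappa<1$ take $w=w_*+\varepsilon e^{i\pi/4}$, and if $\kappa=1$ take $w=\pi+i\varepsilon$. As $\varepsilon\downarrow0$ the point $H(w)$ tends to $\theta_*$ non-tangentially in $\C^+$, while $\omega(H(w))=w$ stays bounded. (In the second case \eqref{Eq:Global} holds by continuity.) So there is no atom. The remaining assertions follow from $f(\theta(b))=b/(\pi t)$ and Lemma~\ref{Lem:Curve}.
\end{proof}

\subsection{The Edge of the Support}

The number $\kappa$ in \eqref{Eq:Kappa} decides what happens at the point $-1$ of the circle.

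\begin{thm}\label{Thm:Edge}
Let $0<t\le T$.
\begin{enumerate}[(i)]
\item If $\kappa<1$ then $\theta_*<\pi$, and as $\theta\uparrow\theta_*$
\[
 f(\theta)\sim\frac1{\pi t}\sqrt{\frac{2(\theta_*-\theta)}{H''(w_*)}}.
\]
\item If $\kappa=1$ then $\theta_*=\pi$, and $f(\theta)\sim c\,(\pi-\theta)^{1/3}$ as $\theta\uparrow\pi$, for some $c>0$.
\item If $\kappa>1$ then $f$ is positive and real-analytic on the whole circle.
\end{enumerate}
\end{thm}

\begin{proof}
Part (iii) was obtained in the previous proof. In case (i) we have $H''(w_*)>0$, so \eqref{Eq:NearAxis} gives $a(b)=w_*+O(b^2)$. Hence $\theta(b)=\theta_*-\frac12H''(w_*)b^2+O(b^3)$, which is the claim.

In case (ii) the function $H(\pi+\zeta)-\pi$ is odd and has zero derivative at $0$, so it equals $-\lambda\zeta^3+O(\zeta^5)$. Let $J(x)=\cosh^{-2}(x/2)$ and let $s_v$ be the density of $\sigma_v$. Differentiating \eqref{Eq:Tanh} and integrating by parts,
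\[
 6\lambda=-\frac t4\int J''s_v\,\dd x=\frac t4\int J's_v'\,\dd x>0,
\]
because $J$ and $s_v$ are both even and strictly decreasing on $(0,\rho)$. On the arc, $\zeta=w(b)-\pi$ has argument in $(\pi/2,\pi)$ and $H(\pi+\zeta)-\pi$ is negative. So $\arg\zeta\to2\pi/3$ as $b\downarrow0$, and $b\sim\frac{\sqrt3}{2}\big((\pi-\theta(b))/\lambda\big)^{1/3}$.
\end{proof}

\begin{cor}
Equation \eqref{Eq:Tc} has a unique solution $T_c$, and $T_c>\pi^2$. If $T<T_c$, the spectrum of $U_T(t)$ is a proper arc for all $0<t\le T$. If $T\ge T_c$, there is $t_c(T)\in(4,T]$ such that the spectrum of $U_T(t)$ is the whole circle exactly for $t_c(T)\le t\le T$. As $T\to\infty$ we have $t_c(T)\to4$.
\end{cor}

\begin{proof}
By \eqref{Eq:Kappa},
\[
 \pi\kappa(T,T)=\int_0^{\sqrt T}\frac{\sqrt{T-s^2}}{\cosh^2s}\,\dd s .
\]
This is continuous in $T$, increases strictly from $0$ to $\infty$, and is less than $\sqrt T$. The second expression in \eqref{Eq:Kappa} shows that $\kappa(t,T)$ is continuous and strictly increasing in $t$. The first shows that $\kappa(t,T)<t/4$, and that $\kappa(t,T)\to t/4$ as $T\to\infty$ with $t$ fixed. Now apply Theorem~\ref{Thm:Edge}.
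\end{proof}

\section{L\'evy Area of the Free Brownian Bridge}

We end with two links between the L\'evy area and unitary developments. Substituting $\beta(s)=X(s)-sX(T)/T$ in the definition of $\LA_T$ and integrating by parts gives
\begin{equation}\label{Eq:AreaX}
 i\LA_T=\frac1T\int_0^T[X(s),X(T)]\,\dd s-\frac12\int_0^T[X,\dd X].
\end{equation}

\begin{prop}
As $T\to0$ we have $\|U_T(T)-e^{i\LA_T}\|=O(T^{3/2})$.
\end{prop}

\begin{proof}
By \eqref{Eq:OneStep} with a single step, $u(T)=e^{iX(T)}-\frac12\int_0^T[X,\dd X]+O(T^{3/2})$. Take $\alpha=-X(T)/T$ in \eqref{Eq:ODE}. Then $\|\alpha\|=2T^{-1/2}$ and $u(s)\alpha u(s)^*=\alpha+i[X(s),\alpha]+O(T^{1/2})$, so the Picard series gives
\[
 V(T)=e^{-iX(T)}+\frac1T\int_0^T[X(s),X(T)]\,\dd s+O(T^{3/2}).
\]
Multiplying and using \eqref{Eq:AreaX} we get $U_T(T)=1+i\LA_T+O(T^{3/2})$. The claim follows since $\|\LA_T\|=O(T)$.
\end{proof}

The second link is exact. Let $\nu_T$ be the law of the principal argument of $u(T)$, regarded as a measure on $[-\pi,\pi]\subset\R$, and let $\lambda_T$ be the law of $\LA_T$.

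\begin{thm}
If $0<T\le4$ then $\nu_T\boxplus\lambda_T=\sigma_T$. If $T>4$ there is no compactly supported probability measure $\nu$ with $\nu\boxplus\lambda_T=\sigma_T$.
\end{thm}

\begin{proof}
Put $H_0(w)=w+\frac T2\cot\frac w2$. By \eqref{Eq:RArea} and $R_{\sigma_T}(y)=Ty$, the equation $\nu\boxplus\lambda_T=\sigma_T$ holds if and only if
\begin{equation}\label{Eq:Complement}
 G_\nu\big(H_0(Ty)\big)=y\qquad\text{for small }y\neq0.
\end{equation}

Let $T<4$. By Theorem~\ref{Thm:Biane} the support of $\nu_T$ is a compact subset of $(-\pi,\pi)$. Formula \eqref{Eq:Cot} extends $C=C_{u(T)}$ to the connected set $\C\setminus(\operatorname{supp}\nu_T+2\pi\Z)$. Put $\omega_0(z)=z-TC(z)$. The formula for $S_{u(T)}$ says that $H_0(\omega_0(z))=z$ for $\Im z$ large, so this holds on the whole set.

Let $\Gamma$ be the positively oriented boundary of the rectangle $|\Re z|\le\pi$, $|\Im z|\le1$. The map $\omega_0$ preserves the upper and lower half-planes. By symmetry of $\nu_T$ it also preserves the lines $\Re z=\pm\pi$. Hence the straight-line homotopy from $\Gamma$ to $\omega_0\circ\Gamma$ avoids the poles $2\pi\Z$ of $H_0$. Integrating by parts and substituting $w=\omega_0(z)$, we find for $n\ge0$
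\begin{align*}
 \int\theta^n\,\nu_T(\dd\theta)&=\frac1{2\pi i}\oint_\Gamma z^nC(z)\,\dd z=-\frac1{2\pi iT}\oint_\Gamma z^n\omega_0(z)\,\dd z\\
 &=\frac{1}{2\pi iT(n+1)}\oint_{\omega_0\circ\Gamma}H_0(w)^{n+1}\,\dd w
 =\frac1{n+1}\operatorname*{Res}_{y=0}H_0(Ty)^{n+1}.
\end{align*}
By Lagrange inversion the last expression is the coefficient of $z^{-n-1}$ in the inverse of $y\mapsto H_0(Ty)$. This proves \eqref{Eq:Complement} for $\nu_T$. As $T\uparrow4$ we have $u(T)\to u(4)$ in norm, and the law of $u(4)$ has no atom at $-1$. So the moments of $\nu_T$ converge to those of $\nu_4$, which settles the case $T=4$.

Finally let $T>4$ and suppose that $\nu$ satisfies \eqref{Eq:Complement}. There is $\varepsilon>0$ such that for all $a\in\R$ and $0<b<\varepsilon$
\[
 \Im H_0(a-ib)=\frac T2\,\frac{\sinh b}{\cosh b-\cos a}-b\ \ge\ \frac T2\tanh\frac b2-b>0.
\]
The identity $TG_\nu(H_0(w))=w$ therefore extends to the whole strip $-\varepsilon<\Im w<0$. Let $w=2\pi-ib$ and $b\downarrow0$. Then $H_0(w)\to\infty$, so the left-hand side tends to $0$ while the right-hand side tends to $2\pi$. This is a contradiction.
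\end{proof}

\end{document}
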